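# Transfer Learning for Nonparametric Testing: Minimax Exponent and Adaptive Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from a related population can improve a classifier. We ask how much they can help to establish that the target population carries any signal at all. We work in the posterior drift model of Cai and Wei, with a $\beta$-Hölder target regression function, relative signal exponent $\gamma$, and covariate densities bounded above and below on $[0,1]^d$. Tests must keep their level for every source distribution.

We determine the minimax separation rate up to logarithmic factors for all $\beta,\gamma,d$ and all sample sizes. For $\beta>1$ the upper bound assumes that the target covariate distribution is known. In contrast with classification, the two sample sizes enter through products, and the rate has phase transitions at $d=4\beta$ and $\gamma=\min\{1/2,\,d/(4\beta+d)\}$. One test attains the rate without knowing $\gamma$, given only an upper bound on $\beta$. We also find the rate when the source signal is bounded above as well as below. It can be polynomially faster, so the possibility of cleaner source labels makes the problem harder.

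## 1. Introduction

Before a classifier is trusted on a new population, one wants evidence that the covariates predict the label there. Labels from that population are often scarce, while labels from a related one are plentiful. Two examples are typical.

- **Crowdsourcing.** Crowd labels show a pattern. A small set of expert labels must decide whether the expert labels depend on the covariates too.
- **Randomized experiments.** The label is a fair treatment assignment and the covariates are the measured outcomes. An earlier study suggests where treated and untreated units differ, but its biases must not cause a false discovery.

Cai and Wei (2021) gave a simple model for such situations. One observes $n_P$ labeled points from a source $P$ and $n_Q$ from a target $Q$. With labels coded as $\pm1$, the target regression function $f$ is $\beta$-Hölder on $[0,1]^d$. The source regression function $g$ need not be smooth, but
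$$fg\ge0,\qquad |g|\ge C_\gamma|f|^\gamma. \tag{1}$$
For $\beta\le1$ they showed that, in classification, the two samples are worth
$$n_Q+n_P^{(2\beta+d)/(2\gamma\beta+d)}$$
target observations. They named hypothesis testing among the problems left for future study. Their classification theory has since been extended by Liu, Li and Shang (2020), Reeve, Cannings and Samworth (2021), Fan, Gao and Klusowski (2023), and Chen and Feng (2026), among others. We know of no minimax theory for testing under (1).

In this paper we test $f\equiv0$ against $\int|f|\,dQ_X\ge\rho$. When $f\equiv0$, condition (1) holds for every $g$. The source therefore cannot give evidence by itself, and can only suggest where to look in the target. For covariate densities bounded above and below, with $Q_X$ known if $\beta>1$, we prove that the smallest detectable $\rho$ is $r(n_P,n_Q)$ up to logarithmic factors, where
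$$r(n,m)=m^{-1/2}\vee\min\Big\{m^{-\frac{2\beta}{4\beta+d}},\ (nm^{\lambda})^{-\frac{\beta}{2(\gamma+\lambda)\beta+d}},\ (nm)^{-\frac{\beta}{(1+\gamma)(2\beta+d)}}\Big\},\qquad \lambda=\frac{(4\beta-d)_+}{4\beta+d}. \tag{2}$$

The first term in the minimum is the classical rate without a source (Ingster, 1987; Arias-Castro, Pelletier and Saligrama, 2018). The other two show that a source sample too small to learn the sign of $f$ can still save a polynomial factor in target labels. This happens for some sample sizes exactly when $d<4\beta$ or $\gamma<1/2$. In the remaining case, transfer is all or nothing.

The closest earlier work is that of Gerber and Polyanskiy (2022) on likelihood-free testing, who found a product trade-off between simulated and real observations. There the real data follow one of the simulated distributions. We obtain a similar trade-off when $|g|\asymp|f|^\gamma$. Under (1) it fails, because a strong source signal placed where $f$ is negligible can conceal the useful one. Moitra, Perry and Wein (2016) showed that apparently helpful changes can hurt in community detection; see also Larsen, Pabbaraju and Shetty (2026). Here they change the minimax exponent. Other related results concern testing with a predicted distribution (Aliakbarpour et al., 2024) and synergy between samples in regression under covariate shift (Zhou and Yang, 2025).

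Our test builds scores and checks them on held-out target labels, as in Kim et al. (2021) and Kim and Ramdas (2024). One family of scores adapts the stopping rule of Cai and Wei. Another gives bilinear statistics of the kind studied by Robins et al. (2008). The new ingredient is a screen on the local energy of the source at all scales. The lower bound uses duality with polynomial approximation, an idea we take from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Its new ingredient is a recursion over nested random partitions that cancels the posterior mean of $f$ given the source sample.

Section 2 formulates the problem and Section 3 states the minimax rate. Section 4 constructs the adaptive test. Section 5 treats sources with a two-sided signal bound. Section 6 is a discussion, and Section 7 contains all proofs.

## 2. Problem Formulation

### 2.1. Notation and definitions

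We write $|A|$ for Lebesgue measure and $\|\cdot\|_s$ for the Lebesgue $L^s$ norm on $[0,1]^d$. The inner product and norm of $L^2(Q_X)$ are $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model and the test, and never on the sample sizes.

### 2.2. Testing under posterior drift

We observe independent i.i.d. samples of sizes $n_P\ge1$ and $n_Q\ge2$ from distributions $P$ and $Q$ on $[0,1]^d\times\{-1,1\}$. Put $N=n_P+n_Q+16$ and
$$f(x)=\mathbb E_Q(Y\mid X=x),\qquad g(x)=\mathbb E_P(Y\mid X=x).$$

**Definition 1 (Smoothness).** For $\beta>0$, the class $\mathcal H(\beta,C_\beta)$ consists of the functions whose partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_\beta$.

**Definition 2 (Posterior drift class).** Fix $\beta,\gamma,C_\beta,C_\gamma>0$ and $0<\mu_-\le1\le\mu_+$. The class $\Pi$ consists of the pairs $(P,Q)$ such that $f\in\mathcal H(\beta,C_\beta)$, condition (1) holds on $[0,1]^d$, and $P_X,Q_X$ have densities $p,q$ with values in $[\mu_-,\mu_+]$.

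Condition (1) is the relative signal exponent condition of Cai and Wei, with the constant rescaled for our coding. We impose no margin condition.

The signal in the target is measured by
$$\Delta(Q)=\int|f|\,dQ_X=1-2R^*(Q),$$
where $R^*(Q)$ is the Bayes risk. For balanced labels, $\Delta(Q)$ is the total variation distance between the two class-conditional distributions. The problem
$$H_0:\ f\equiv0,\ P\text{ arbitrary},\qquad\text{against}\qquad H_1(\rho):\ (P,Q)\in\Pi,\ \Delta(Q)\ge\rho$$
is thus a two-sample problem with auxiliary data.

Fix $\alpha\in(0,1/4]$. The *minimax separation* $\rho^*(\Pi)$ is the infimum of the $\rho$ for which some test has both error probabilities uniformly at most $\alpha$. For $\beta>1$, tests may use $Q_X$. For $\beta\le1$, neither covariate distribution is known.

## 3. Minimax Separation Rate

Recall $r(n,m)$ and $\lambda$ from (2).

**Theorem 3.1 (Upper Bound).** *Let $\beta,\gamma>0$ and $d\ge1$, with $Q_X$ known if $\beta>1$. Then*
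$$\rho^*(\Pi)\le C\,r\Big(\frac{n_P}{\log N},\frac{n_Q}{\log\log N}\Big).$$

**Theorem 3.2 (Lower Bound).** *Let $\beta,\gamma>0$, $d\ge1$ and $a=(\beta+6)\max\{2,d/\beta\}$. Then*
$$\rho^*(\Pi)\ge c\,r\big(n_P\log^a(n_Q+1),\,n_Q\big).$$
*This holds even if all parameters are known and both covariate distributions are known to be uniform.*

The following consequences come from comparing the terms in (2). We ignore logarithmic factors and write $n_P=n_Q^x$.

- **When the source helps.** The exponent improves on the target-only exponent exactly when
$$x>\frac{4\gamma\beta+d+d\min\{1-\lambda,2\gamma\}}{4\beta+d}.$$
The parametric rate $n_Q^{-1/2}$ is reached exactly when $x\ge\gamma+d/(2\beta)$.

- **Testing without learning.** For $\beta\le1$, the source alone gives a classifier with target excess risk of order $n_P^{-\beta/(2\gamma\beta+d)}$ (Cai and Wei, 2021). Checking its accuracy on the target detects signals above $n_Q^{-1/2}\vee n_P^{-\beta/(2\gamma\beta+d)}$. If $d<4\beta$ or $\gamma<1/2$, there is an interval of $x$ on which (2) is polynomially smaller than both this quantity and the target-only rate.

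- **The transition in $\gamma$.** The last term of (2) improves the rate for some $x$ exactly when $\gamma<\min\{1/2,\,d/(4\beta+d)\}$.

- **All or nothing.** Let $d\ge4\beta$ and $\gamma\ge1/2$. With $\rho^{-2\gamma-d/\beta}$ source observations, $\rho^{-2}$ target observations detect a signal of size $\rho$. With polynomially fewer source observations one needs $\rho^{-2-d/(2\beta)}$ target observations, as many as with no source.

## 4. Data-driven Adaptive Test

The test takes as inputs $\alpha$, $\mu_+$ and an integer $\ell\ge0$. When $\ell\ge1$ it also uses $q$.

A *level-$k$ cube* is a dyadic subcube of $[0,1]^d$ with volume $v_k=2^{-kd}$. Let $\mathcal V_k$ be the space of functions that are polynomials of degree at most $\ell$ on each level-$k$ cube. Let $E_k$ and $F_k$ be the orthogonal projections onto $\mathcal V_k$ in $L^2(dx)$ and $L^2(Q_X)$, respectively. Put
$$\Psi_k^0(x,x')=v_k^{-1}\mathbf 1\{x,x'\text{ lie in the same level-}k\text{ cube}\}.$$
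Let $\Psi_k=\Psi_k^0$ if $\ell=0$, and otherwise let $\Psi_k$ be the kernel of $F_k$ with respect to $Q_X$.

Set $J=\lceil(2/d)\log_2N\rceil$. Let $L\asymp\log N$ be the smallest odd integer with
$$5(J+1)2^{d+1}N^2e^{-L/8}\le\alpha/4.$$
Split the source sample into a main block of size $n=\lfloor n_P/2\rfloor$ and $2L$ auxiliary blocks of size $n'=\lfloor n_P/(4L)\rfloor$. Split the target sample into two halves of size $m=\lfloor n_Q/2\rfloor$. Write $\tau_k=(n'v_k)^{-1/2}$ for the noise level of the source at level $k$. If $n'=0$, skip Steps 1–3.

**Step 1 (Votes).** For a cube $B$ of level at most $J$, let $N_B$ be the number of main-block points in $B$ and $Z_B$ the sum of their labels. Call $B$ *significant* if $|Z_B|>\sqrt{2LN_B}$. For $i\le J$, define $\psi_i^V$ on each level-$i$ cube $B$ as $\operatorname{sign}Z_{B'}$, where $B'\subseteq B$ is a largest significant subcube. Set $\psi_i^V=0$ on $B$ if there is none.

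**Step 2 (Screening).** Let $u=gp$. For a level-$i$ cube $B$ and $k\ge i$, define the local energy
$$e(B,k)=v_i^{-1}\int_B(E_ku)^2.$$
Each auxiliary block gives an unbiased estimate of $E_ku$, by averaging $Y\phi(X)$ for each $\phi$ in an orthonormal basis of $\mathcal V_k$. Two such estimates $\hat u_1,\hat u_2$ give the unbiased estimate $v_i^{-1}\int_B\hat u_1\hat u_2$ of $e(B,k)$. Let $\hat e(B,k)$ be the median over $L$ disjoint pairs of blocks. *Retain* $B$ if
$$\hat e(B,k)\le C_0\tau_i\tau_k\qquad\text{for all }i\le k\le J,$$
where $C_0=C_0(d,\ell,\mu_+)$ is a large constant. Let $G_i$ be the union of the retained level-$i$ cubes.

**Step 3 (Screened scores).** For $i\le k\le J$, use the main block to form
$$\psi_{ik}(x)=\mathbf 1_{G_i}(x)\,\frac1n\sum_{j=1}^nY_j^P\,\Psi_k(X_j^P,x).$$

**Step 4 (Target scores).** For $i\le J$, use the first half of the target sample to form
$$\psi_i^Q(x)=\frac1m\sum_{j=1}^mY_j^Q\,\Psi_i^0(X_j^Q,x).$$

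**Step 5 (Decision).** Let $z^2=2\log\{3(J+1)^2/\alpha\}$. Reject $H_0$ if some score $\psi$ from Steps 1, 3 or 4 satisfies
$$\sum_{j=m+1}^{2m}Y_j^Q\psi(X_j^Q)>z\Big(\sum_{j=m+1}^{2m}\psi(X_j^Q)^2\Big)^{1/2}.$$

**Remark.** The threshold in Step 2 comes from the sign condition in (1). On a cube where $f$ has constant sign, $g$ cannot cancel itself. Either some subcube reveals the sign, or the averages of $|g|$ over level-$k$ subcubes are $O(\tau_k)$ and their mean is $O(\tau_i)$. In the second case the energy is $O(\tau_i\tau_k)$. So the screen removes only cubes where $f$ has a zero or where the vote already gives the answer.

**Theorem 4.1.** *The test has level at most $\alpha$ for every $P$ and every $Q$ with $f\equiv0$. For every $0<\beta\le\ell+1$ and $\gamma>0$, it has power at least $1-\alpha$ at each $(P,Q)\in\Pi$ with*
$$\Delta(Q)\ge C\,r\Big(\frac{n_P}{\log N},\frac{n_Q}{\log\log N}\Big).$$

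The test does not depend on $\beta,\gamma,C_\beta$ or $C_\gamma$. Taking $\ell=\lceil\beta\rceil-1$ gives Theorem 3.1.

## 5. Sources with a Two-sided Signal Bound

Condition (1) lets the source labels be arbitrarily clean. To measure the effect of this freedom, fix $C_\gamma'\ge C_\gamma$ and let $\bar\Pi$ be the subclass of $\Pi$ on which also $|g|\le C_\gamma'|f|^\gamma$. The null hypothesis still allows every $P$. Put
$$\bar r(n,m)=m^{-1/2}\vee\min\Big\{m^{-\frac{2\beta}{4\beta+d}},\ (nm)^{-\frac{\beta}{2(1+\gamma)\beta+d}}\Big\}.$$

**Theorem 5.1.** *Let $\beta,\gamma>0$ and $d\ge1$, with $Q_X$ known if $\beta>1$. Then*
$$c\,\bar r(n_P,n_Q)\le\rho^*(\bar\Pi)\le C\,\bar r\Big(\frac{n_P}{\log N},\frac{n_Q}{\log\log N}\Big).$$
*The upper bound is attained by the test of Section 4 for any $\ell\ge\beta-1$.*

For example, let $\beta=\gamma=1$ and $n_P=n_Q^{3/2}$. The table gives the exponent of $1/n_Q$ in each rate.

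| | Target only | Source-classifier bound | Minimax over $\Pi$ | Minimax over $\bar\Pi$ |
|---|---|---|---|---|
| $d=2$ | $1/3$ | $3/8$ | $11/28$ | $5/12$ |
| $d=4$ | $1/4$ | $1/4$ | $1/4$ | $5/16$ |

Every member of $\Pi$ is obtained from a member of $\bar\Pi$ by making the source labels less noisy. The gap between the last two columns is the cost of allowing this.

## 6. Discussion

The value of a source sample depends on the task. For classification it adds to the target sample. For testing it can multiply the target sample, and the form of the product depends on how well irrelevant strong signals can hide relevant weak ones.

Our results have three limits. The bounds differ by logarithmic factors. The covariates have full support, whereas Cai and Wei allow regular subsets of the cube. For $\beta>1$ the power guarantee uses $Q_X$, although the level guarantee does not, and we do not know whether (2) remains attainable for an unknown rough target density.

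## 7. Proofs

### 7.1. Proof of Theorem 4.1

Under $H_0$, the held-out labels are independent fair signs given all other data. By Hoeffding's inequality each score causes rejection with probability at most $e^{-z^2/2}$. There are at most $3(J+1)^2$ scores, which proves the level.

For the power, put $m'=m/z^2$ and define the quality of a score by
$$\mathcal Q(\psi)=\big(\langle\psi,f\rangle_Q\big)_+^2\big/\|\psi\|_Q^2,\qquad \mathcal Q(0)=0.$$
Condition on the scores and fix one of them, $\psi$. By the Chebyshev and Markov inequalities, with probability at least $1-\alpha/2$ the held-out sums satisfy
$$\sum Y_j\psi(X_j)\ge m\langle\psi,f\rangle_Q-2\sqrt{m/\alpha}\,\|\psi\|_Q,\qquad\sum\psi(X_j)^2\le4m\|\psi\|_Q^2/\alpha.$$
It therefore suffices to show that, with probability at least $1-\alpha/2$, some score has $m'\mathcal Q(\psi)$ above a fixed large constant. We need three lemmas, of which the last two assume $n'\ge1$.

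**Lemma 7.1 (Oscillation Bound).** *Let $\operatorname{osc}_if(x)$ be the oscillation of $f$ on the level-$i$ cube containing $x$. For every $\varepsilon>0$ there is $c_\varepsilon\in(0,1)$ such that, for $s\in\{1,2\}$,*
$$2^{-i\beta}\le c_\varepsilon\|f\|_s\quad\Longrightarrow\quad\|\operatorname{osc}_if\|_s\le\varepsilon\|f\|_s.$$

*Proof.* Let $0\le j\le i$. On a cube $B$ of level $i-j$, the function $f$ is within $C2^{-(i-j)\beta}$ of a Taylor polynomial. By equivalence of norms on polynomials, the oscillation of this polynomial on a level-$i$ subcube is at most $C2^{-j}$ times its mean absolute value on $B$. Jensen's inequality gives
$$\|\operatorname{osc}_if\|_s\le C2^{-j}\|f\|_s+C2^{-(i-j)\beta}.$$
Choose $j$ large and then $c_\varepsilon$ small. Since $\|f\|_s\le1$, a small $c_\varepsilon$ also forces $i\ge j$. ∎

**Lemma 7.2 (Votes and Screening).** *There is an event $\mathcal E$ of probability at least $1-\alpha/4$ on which the following hold for every cube $B$ of level $i\le J$.*

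*(a) If $f$ has no zero in $B$, then $Z_{B'}$ has the sign of $f$ for every significant $B'\subseteq B$.*

*(b) If $f$ has no zero in $B$ and $B$ contains no significant cube, then $v_i^{-1}\int_B|u|\lesssim\tau_i$ and $B$ is retained.*

*(c) If $B$ is retained, then $e(B,k)\lesssim\tau_i\tau_k$ for all $k\ge i$.*

*Proof.* For each cube $B$, the Hoeffding and Chernoff bounds show that the main block satisfies
$$\Big|Z_B-\sum_{X_j\in B}g(X_j)\Big|\le\sqrt{2LN_B},\quad N_B\le2n\mu_+|B|+L,\quad\sum_{X_j\in B}|g(X_j)|\ge\frac n2\int_B|u|-L, \tag{3}$$
except with probability $4e^{-L}$.

The vector of empirical level-$k$ coefficients on $B$ from one auxiliary block has dimension $O(v_i/v_k)$ and covariance at most $(\mu_+/n')I$. Each estimate of $e=e(B,k)$ therefore has variance at most $C(e\tau_i^2+\tau_i^2\tau_k^2)$. Use Chebyshev's inequality for each estimate and Hoeffding's inequality for the median. Since $\tau_i\le\tau_k$, we get
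$$|\hat e(B,k)-e|\le e/2+C\tau_i\tau_k, \tag{4}$$
except with probability $e^{-L/8}$. Let $\mathcal E$ be the event that (3) and (4) hold for all cubes and levels up to $J$. There are at most $2^{d+1}N^2$ such cubes, so the choice of $L$ gives the probability bound.

If $f$ has no zero in $B$, then $g$ has the same constant sign as $f$ there, and (a) follows from (3).

In the setting of (b), let $B'\subseteq B$ have level $k\le J$. It is not significant, so $\sum_{X_j\in B'}|g(X_j)|\le2\sqrt{2LN_{B'}}$. By (3) and $L/n\le1/n'$, the average of $|u|$ on $B'$ is at most $C(\tau_k+\tau_k^2)$. It is also at most $\mu_+$, so it is at most $C\tau_k$. On $B'$, the function $|E_ku|$ is bounded by a constant times this average. Hence
$$e(B,k)\lesssim\tau_k\,v_i^{-1}\int_B|u|\lesssim\tau_k\tau_i.$$
These constants depend only on $d,\ell,\mu_+$. By (4), $B$ is retained if $C_0$ is large.

For $k\le J$, (c) follows from (4). For $k>J$, use $e(B,k)\le\mu_+^2$ and $\tau_i\tau_k\ge N/n'\ge1$. ∎

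**Lemma 7.3 (Screened Scores).** *Fix $i\le k\le J$, and let $T=\int_{G_i}|f|^{1+\gamma}$. On $\mathcal E$, outside a further event of probability at most $\alpha/4$,*
$$\langle\psi_{ik},f\rangle_Q\ge cT-\mathrm{Bias}-C\|f\|_2/\sqrt{n'},\qquad\|\psi_{ik}\|_Q\lesssim\tau_k,$$
*where*
$$\mathrm{Bias}\lesssim2^{-k\beta}\int_{G_i}|g|. \tag{5}$$
*If $d<4\beta$, then also*
$$\mathrm{Bias}\lesssim2^{-k\beta}\sqrt{\tau_i\tau_k}. \tag{6}$$

*Proof.* For either choice of kernel,
$$\int\Psi_k(x,x')f(x')\,dQ_X(x')=\omega(x)F_kf(x),$$
where $\omega$ is constant on level-$k$ cubes and lies in $[\mu_-,\mu_+]$. Indeed, $\omega=1$ if $\ell\ge1$, and $\omega$ is the cube average of $q$ if $\ell=0$. Thus $\langle\psi_{ik},f\rangle_Q$ is the main-block average of $Y(\mathbf 1_{G_i}\omega F_kf)(X)$.

Condition on the auxiliary blocks, which determine $G_i$. The average has variance $O(\|f\|_2^2/n)$. By (1), its mean is
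$$\int_{G_i}\omega uF_kf\ge cT-\mathrm{Bias},\qquad\mathrm{Bias}=\Big|\int_{G_i}\omega u\,(f-F_kf)\Big|.$$
Since $q$ is bounded above and below, $\|\psi_{ik}\|_Q$ is at most a constant times the Euclidean norm of the empirical coefficients on $G_i$. Its conditional second moment is therefore at most
$$C\int_{G_i}(E_ku)^2+\frac{C}{nv_k},$$
which is $O(\tau_k^2)$ on $\mathcal E$ by Lemma 7.2(c). The Chebyshev and Markov inequalities give the first two claims.

The projections $F_j$ reproduce polynomials and are uniformly bounded on $L^\infty$. Hence $\|f-F_jf\|_\infty\lesssim2^{-j\beta}$, which gives (5).

For (6), expand $f-F_kf=\sum_{j\ge k}(F_{j+1}f-F_jf)$. The function $\mathbf 1_{G_i}\omega(F_{j+1}f-F_jf)$ belongs to $\mathcal V_{j+1}$, so in its integral against $u$ we may replace $u$ by $E_{j+1}u$. The Cauchy–Schwarz inequality and Lemma 7.2(c) give
$$\mathrm{Bias}\lesssim\sum_{j\ge k}2^{-j\beta}\sqrt{\tau_i\tau_{j+1}}.$$
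This is a geometric series with ratio $2^{d/4-\beta}<1$. ∎

We now prove the power bound. Put
$$\rho_0=r(n',m'),\qquad\rho_Q=(m')^{-2\beta/(4\beta+d)},$$
omitting the two source terms of (2) when $n'=0$. We may assume $m'\ge1$, since otherwise the alternative is empty for large $C$.

We have $\rho_0\lesssim r(n_P/\log N,n_Q/\log\log N)$. This is immediate if $n'\ge1$. If $n'=0$, then $n_P/\log N\lesssim1$, and both source terms on the right are at least $c\rho_Q$. So it suffices to treat
$$\|f\|_1\ge\rho:=\Lambda\rho_0$$
for a large constant $\Lambda$. Note that $\rho\le1$ and $m'\rho^2\ge\Lambda^2$. No other constant below depends on $\Lambda$.

**Case 1: $\|f\|_2\ge\Lambda\rho_Q$.** Let $i$ be the smallest level with $2^{-i\beta}\le c_{1/2}\Lambda\rho_Q$. Then $v_i\asymp(\Lambda\rho_Q)^{d/\beta}$. Since $\rho_Q^{d/\beta}\ge N^{-2}$, we have $i\le J$ for large $\Lambda$.

Let $\bar f$ be the level-$i$ cube average of $fq$. Lemma 7.1 gives $\|\bar f\|_2\ge\mu_-\|f\|_2/2$. The variable $\langle\psi_i^Q,f\rangle_Q$ has mean $\|\bar f\|_2^2$ and variance at most $\mu_+\|\bar f\|_2^2/m$, and
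$$\mathbb E\|\psi_i^Q\|_Q^2\lesssim\|\bar f\|_2^2+(mv_i)^{-1}.$$
Since $m\|\bar f\|_2^2\gtrsim\Lambda^2$, with probability at least $1-\alpha/2$,
$$m'\mathcal Q(\psi_i^Q)\gtrsim m'\min\{\|\bar f\|_2^2,\ mv_i\|\bar f\|_2^4\}\gtrsim\Lambda^2.$$

**Case 2: $\|f\|_2<\Lambda\rho_Q$.** Then $\rho_0<\rho_Q$. Hence $n'\ge1$, and at least one of the following holds:
$$\text{(i)}\ \ (m'\rho_0^2)^\lambda\,n'\rho_0^{2\gamma+d/\beta}\ge1,\qquad\text{(ii)}\ \ m'n'\rho_0^{(1+\gamma)(2+d/\beta)}\ge1.$$
Either one implies
$$m'n'\rho_0^{2+2\gamma+d/\beta}\ge1. \tag{7}$$
It follows that $n'\rho_0^{2+2\gamma}\ge(m'\rho_Q^{d/\beta})^{-1}\ge\rho_Q^2$. With $\kappa=\rho^{1+\gamma}$, this gives
$$\|f\|_2/\sqrt{n'}\le\Lambda^{-\gamma}\kappa. \tag{8}$$

Take $\varepsilon=\mu_-/(8\mu_+)$, and let $i$ be the smallest level with $2^{-i\beta}\le c_\varepsilon\rho$. Put $S=n'\rho^{2\gamma}v_i$, so that $\tau_i=\rho^\gamma/\sqrt S$. We check at the end that all levels used are at most $J$.

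Work on $\mathcal E$. Let $A$ be the union of the level-$i$ cubes where $f$ has a zero. Among the other level-$i$ cubes, let $V$ be the union of those containing a significant cube, and $U$ the union of the rest. Lemma 7.1 gives $\int_A|f|\le\varepsilon\|f\|_1$.

If $\int_V|f|\ge\|f\|_1/4$, then Lemma 7.2(a) gives $\langle\psi_i^V,f\rangle_Q\ge\mu_-\rho/8$. Since $|\psi_i^V|\le1$, we get $m'\mathcal Q(\psi_i^V)\gtrsim\Lambda^2$.

Otherwise $\int_U|f|\ge\|f\|_1/2$. Lemma 7.2(b) gives $U\subseteq G_i$, so $T\ge(\rho/2)^{1+\gamma}$ by Jensen's inequality. Suppose that a nonrandom level $k\ge i$ makes the bias at most a small constant times $T$. Then Lemma 7.3 and (8) give, outside an event of probability $\alpha/4$,
$$m'\mathcal Q(\psi_{ik})\gtrsim m'n'\kappa^2v_k. \tag{9}$$
There are three subcases. Let $c'$ be a small constant.

*Condition (ii) holds.* Take the smallest $k\ge i$ with $2^{-k\beta}\le c'\kappa$. By (5) the bias is small enough. Also $v_k\gtrsim\kappa^{d/\beta}$, so the right side of (9) is at least $c\Lambda^2$.

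*Condition (i) holds and $d<4\beta$.* With $y=2^{-(k-i)}$, (6) reads $\mathrm{Bias}\lesssim\kappa\,y^{\beta-d/4}S^{-1/2}$. Take the smallest $k\ge i$ with $y^{\beta-d/4}\le c'\sqrt S$. Then $y\gtrsim(S\wedge1)^{2/(4\beta-d)}$, and by (i),
$$m'n'\kappa^2v_k=m'\rho^2Sy^d\gtrsim m'\rho^2(S\wedge1)^{1/\lambda}\gtrsim\Lambda^2.$$

*Condition (i) holds and $d\ge4\beta$.* Now $\lambda=0$, so $S\gtrsim\Lambda^{2\gamma}$. For each cube $B\subseteq U$, Lemma 7.2(b) and (1) give $\inf_B|f|\lesssim\tau_i^{1/\gamma}\lesssim\rho/\Lambda$. Hence
$$\int_U|f|\le C\rho/\Lambda+\varepsilon\|f\|_1<\|f\|_1/2$$
for large $\Lambda$. In this subcase, therefore, the vote $\psi_i^V$ always succeeds on $\mathcal E$.

In the first two subcases, $m'n'\kappa^2v_k\ge1$ forces $v_k\ge N^{-2}$, so $i\le k\le J$. In the third, $S\ge1$ forces $i\le J$. Taking $\Lambda$ large completes the proof. ∎

### 7.2. Proof of Theorem 3.2

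Both covariate distributions are now uniform, and $m=n_Q$. We do not use the auxiliary notation of Sections 4 and 7.1.

Fix a small amplitude $\rho>0$ and put $\theta=C_\gamma\rho^\gamma$. Divide $[0,1]^d$ into cubes of side $h=1/\lfloor(c_0/\rho)^{1/\beta}\rfloor$, where $c_0$ is a small constant. Each has volume $v=h^d\asymp\rho^{d/\beta}$. Let $B$ be one of them. Let $w_0$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have compact support in the interior of $B$.

Call a pair $(f,g)$ on $B$ *admissible* if

- $f$ is smooth and compactly supported in the interior of $B$;
- $f\in\mathcal H(\beta,C_\beta/2)$ on $\mathbb R^d$, and $|f|\le\rho$;
- $|g|\le1$, and (1) holds on $B$.

Placing an admissible pair on every cube gives a member of $\Pi$. For small $c_0$ and $\rho$, the pairs $\pm(\rho w_0,\theta)$ are admissible.

We replace the source sample by a Poisson process of intensity $\nu=20n_P$. Let $\mathbb P_0$ be its law on $B$ with independent fair labels, and set
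$$\mathcal L_g=\prod_{X_j\in B}\big(1+Y_jg(X_j)\big).$$
For real $g$ with $|g|\le1$, this is the likelihood ratio. For all bounded complex $g,g'$,
$$\mathbb E_0\,\mathcal L_g\overline{\mathcal L_{g'}}=\exp\Big(\nu\int_Bg\,\overline{g'}\Big). \tag{10}$$
Factors of $\mathcal L_g$ belonging to disjoint sets are independent under $\mathbb P_0$.

Let $\mathbb H=L^2(v^{-1}dx\otimes\mathbb P_0)$, a space of functions of $x\in B$ and of the source data in $B$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for its norm and inner product. For a prior $\pi$ on admissible pairs, define
$$U_\pi(x)=\mathbb E_\pi[f(x)\mathcal L_g].$$
This is the unnormalized posterior mean of $f(x)$ given the source data. The set $\mathcal K$ of all $U_\pi$ is a bounded convex subset of $\mathbb H$ containing zero.

**Lemma 7.4 (Reduction).** *Suppose $\pi$ gives probability at least $1/3$ to $(0,0)$ and at least $1/3$ to $\{f=\pm\rho w_0\}$. If $\rho$ is below a small constant and*
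$$m\|U_\pi\|^2\le1/100,\qquad m^2\rho^4v\le1/100,$$
*then $\rho^*(\Pi)\ge c\rho$.*

*Proof.* Under the alternative, draw pairs from $\pi$ independently on all cubes. Under the null, draw $g$ in the same way and set $f\equiv0$. The source data have the same law in both cases.

Let $f,f'$ be conditionally independent draws from the posterior given the source data. The two laws of the full data satisfy
$$1+\chi^2=\mathbb E\Big(1+\int ff'\Big)^m\le\big(\mathbb Ee^{mW}\big)^{1/v},\qquad W=\int_Bff',$$
by independence across cubes. Here $|mW|\le m\rho^2v\le1$. Since $\mathbb E_\pi\mathcal L_g\ge1/3$,
$$\mathbb EW=\int_B\mathbb E_0\frac{U_\pi(x)^2}{\mathbb E_\pi\mathcal L_g}\,dx\le3v\|U_\pi\|^2.$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$1+\chi^2\le\exp\big(3m\|U_\pi\|^2+m^2\rho^4v\big).$$
The total variation distance is therefore below $0.11$.

For small $\rho$, with probability at least $0.9$ at least a sixth of the cubes have $f=\pm\rho w_0$, and then $\Delta(Q)\ge c\rho$. By Chebyshev's inequality, the Poisson sample has fewer than $n_P$ points with probability below $0.06$. A test with both errors at most $1/4$ at separation $c\rho$, applied to $n_P$ randomly chosen source points, would thus distinguish the two laws with total error at most $0.66$. This contradicts the bound on total variation. ∎

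It remains to find a prior with small $\|U_\pi\|$. Let $K\ge2$ be an integer and let $c_1$ be a small constant. Put $h_j=2^{-j}h$, $v_j=h_j^d$ and
$$A_j=\min\big\{\tfrac12,\ c_1K^{-1/4}\nu^{-1/2}(vv_j)^{-1/4}\big\}.$$
The sequence $A_j$ is nondecreasing, and
$$\nu^2A_j^4vv_j\le c_1^4/K,\qquad\nu A_j^2v_j\le c_1^2. \tag{11}$$

**Lemma 7.5 (Cancellation).** *There is a constant $C_2$ with the following property. If $1\le D\le K$ and*
$$2^{-j\beta}A_j\ge C_2K^{5+\beta}\theta\qquad\text{for }0\le j<D, \tag{12}$$
*then some prior $\pi$ satisfies the two probability conditions of Lemma 7.4 and*
$$\|U_\pi\|^2\lesssim\rho^2\big(\nu\theta^2v_D+4^{-K}\big).$$

*Proof.* We use one fact about analytic functions. Suppose $\varphi$ is holomorphic near the disc $\{|z|\le2\}$, bounded by a constant on it, and real on the real axis. Then
$$\sup_{[0,1]}|\varphi'|\le CK^2\Big(\sup_{[0,1]}|\varphi|+2^{-K}\Big). \tag{13}$$
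Indeed, by Cauchy's estimates, the Taylor polynomial of degree $K$ approximates $\varphi$ on $[0,1]$ within $C2^{-K}$, and its derivative approximates $\varphi'$ within $CK2^{-K}$. Markov's inequality bounds the derivative of a polynomial of degree $K$ on $[0,1]$ by $2K^2$ times its maximum modulus there.

**Step 1: Random partitions.** Let $s_1,\dots,s_D$ be independent and uniform on $[0,1)^d$. Grid $j$ has mesh $h_j$ and is shifted by $h_js_j$. Let $\mathcal P_j$ be the partition of $B$ cut out by grids $1,\dots,j$, with $\mathcal P_0=\{B\}$. Each cell of $\mathcal P_j$ is a box with sides at most $h_j$, and has at most $3^d$ children in $\mathcal P_{j+1}$. Let $R_j(x)$ be the cell of $\mathcal P_j$ containing $x$.

Choose a smooth $\mathbb Z^d$-periodic function $\chi$ with mean one that vanishes whenever some coordinate is close enough to an integer. We can arrange that $0\le\chi\le1+1/K$ and that its derivatives of each fixed order $l$ are $O(K^l)$, by normalizing a product of plateau functions with transition width $c/K$. Define
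$$w_j(x)=w_0(x)\prod_{i=1}^j\chi(x/h_i-s_i).$$
Then $0\le w_j\le e$ and
$$\mathbb E[w_{j+1}(x)\mid s_1,\dots,s_j]=w_j(x). \tag{14}$$

The function $w_j$ vanishes near the boundary of every cell of $\mathcal P_j$. By the Leibniz rule, its derivatives of order $l$ are $O((K/h_j)^l)$. So if $O$ is any union of cells of $\mathcal P_j$, then $w_j\mathbf 1_O$ is smooth with $\beta$-Hölder constant $O((K/h_j)^\beta)$. Put
$$a_j=\rho\,2^{-j\beta}K^{-\beta}/e.$$
For small $c_0$, the functions $\pm a_jw_j\mathbf 1_O$ satisfy the first two conditions of admissibility.

**Step 2: States.** A *state of level $k\le D$* is a random pair $(g,O)$ such that $(g,O,s_1,\dots,s_k)$ is independent of the later shifts and the following hold.

- (S1) $g$ is constant on the cells of $\mathcal P_k$, and $|g|\le2A_k$.
- (S2) $O$ is a union of cells of $\mathcal P_k$, and $g=-\theta$ on $O$.
- (S3) If $g'$ is a conditionally independent copy of $g$ given the shifts $s$, then almost surely $\mathbb E[\exp(\nu\int gg')\mid s]\le e^{(k+1)/K}$.

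For such a state and $k\le j\le D$, define $I_j\in\mathbb H$ by
$$I_j(x)=\mathbb E\Big[w_j(x)\mathbf 1_O(x)\big(\mathcal L_{g+2\theta\mathbf 1_{R_j(x)}}-\mathcal L_g\big)\Big].$$
Here and below, $\mathbb E$ averages over the construction and not over the data. We call $I_k$ the *influence* of the state. It records the effect of changing the source from $-\theta$ to $\theta$ on the cell containing $x$.

Fix a real unit vector $\psi\in\mathbb H$. Let
$$\Theta=\sup_{U\in\mathcal K}\langle\psi,U\rangle\ge0,$$
and let $M$ be the supremum of $|\langle\psi,I_k\rangle|$ over the influences of all states of all levels. It is finite by (10). We shall bound $M$ in terms of $\Theta$ and $M$ itself.

First we bound $I_D$. Condition on $s$, fix $x$, and expand the square using two copies $(g,O),(g',O')$. Only outcomes with $x\in O\cap O'$ contribute. For these, $gg'=\theta^2\ge0$ on $R_D(x)$, so by (10) the factor from outside $R_D(x)$ is at most $\exp(\nu\int gg')$. The factor from $R_D(x)$ is $4\sinh(\nu\theta^2|R_D(x)|)$. By (11) and (12), $\nu\theta^2v\le1/K$. Now (S3) and Jensen's inequality over $s$ give
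$$\|I_D\|^2\lesssim\nu\theta^2v_D. \tag{15}$$

**Step 3: Perturbing a state.** Fix a state of level $k$, an index $j$ with $k\le j<D$, and $z,t\in[0,1]$. For each cell $R\in\mathcal P_j$ contained in $O$, draw the following independently:

- a fair bit $\sigma_R$;
- a uniform index in $\{1,\dots,3^d\}$, which selects a child $R'$ of $R$ in lexicographic order, with $R'=\emptyset$ if there are too few children;
- a variable $\zeta_R$ equal to $0,1,-1$ with probabilities $1-t,\ t/2,\ t/2$.

Set
$$\delta_R=zA_j\mathbf 1_{R\setminus R'}+2\theta\sigma_R\mathbf 1_{R'},\qquad g_t=g+\sum_R\zeta_R\delta_R.$$
By (12), $0\le\delta_R\le A_j$. For $\sigma\in\{0,1\}$, let $O_\sigma$ be the union of the selected children with $\zeta_R=1$ and $\sigma_R=\sigma$. Then $g_t=-\theta$ on $O_0$ and $g_t=\theta$ on $O_1$.

For $x\in O$, let $g_t^{x,\sigma}$ be obtained from $g_t$ by forcing the choices on the cell $R=R_j(x)$ to be $\zeta_R=1$, $\sigma_R=\sigma$ and $R'=R_{j+1}(x)$. Define
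$$T_\sigma(z,t)(x)=\mathbb E\big[w_{j+1}(x)\mathbf 1_O(x)\mathcal L_{g_t^{x,\sigma}}\big].$$
The forced choices have probability $p_dt$, where $p_d=1/(4\cdot3^d)$. Therefore
$$\mathbb E\big[w_{j+1}\mathbf 1_{O_\sigma}\mathcal L_{g_t}\big]=p_dt\,T_\sigma(z,t). \tag{16}$$
At $t=0$, the function $g_0^{x,1}$ equals $g+2\theta\mathbf 1_{R_j(x)}$ when $z=2\theta/A_j$, and equals $g+2\theta\mathbf 1_{R_{j+1}(x)}$ when $z=0$. So (14) gives
$$I_j-I_{j+1}=T_1(2\theta/A_j,0)-T_1(0,0). \tag{17}$$

**Step 4: Norm bounds.** Fix the shifts and two outcomes $(g,O),(g',O')$. For $R\in\mathcal P_j$, let $\Phi_R(t)$ be the factor of $\mathcal L_{g_t}$ belonging to $R$, averaged over the new choices. Define $\Phi_R'(t)$ likewise from $(g',O')$. These are affine in $t$, so they extend to complex $t$.

By (10), $\mathbb E_0\Phi_R(t)\overline{\Phi_R'(t)}$ equals $\exp(\nu\int_Rgg')$ times a linear combination of $1$, $\mathbb Ee^{W_1}$, $\mathbb Ee^{W_2}$ and $\mathbb Ee^{W_3}$. The coefficients sum to one and are bounded for $|t|\le2$. With independent fair signs $\eta,\eta'$,
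$$W_1=\eta\nu\int\delta_Rg',\qquad W_2=\eta'\nu\int g\,\delta_R',\qquad W_3=W_1+W_2+\eta\eta'\nu\int\delta_R\delta_R'.$$
Each $W_l$ is centered and bounded by $5\nu A_j^2|R|\le1$. Hence $|\mathbb Ee^{W_l}-1|\le25\nu^2A_j^4v_j|R|$. For small $c_1$, (11) gives
$$\big|\mathbb E_0\Phi_R(t)\overline{\Phi_R'(t)}\big|\le\exp\Big(\nu\int_Rgg'+\frac{|R|}{Kv}\Big),\qquad|t|\le2. \tag{18}$$
This has two consequences.

First, for $z,t\in[0,1]$, the pair $(g_t,O_0)$ is a state of level $j+1$. Conditions (S1) and (S2) hold by construction, since $\theta+A_j\le2A_{j+1}$. Multiplying (18) over all cells bounds the expectation in (S3) by $e^{(k+2)/K}\le e^{(j+2)/K}$. As in (16), the influence of this state is
$$p_dt\,\big(T_1(z,t)-T_0(z,t)\big). \tag{19}$$

Second,
$$\|T_1(z,t)\|\le C\qquad\text{if }z\in[0,1]\text{ and }|t|\le2,\quad\text{or if }t=0\text{ and }|z|\le2. \tag{20}$$
To see this, expand the square as for (15), and use (18) on every cell except $R_j(x)$. When $t=0$, these factors do not depend on $z$. On $R_j(x)$ the forced function has modulus at most $3A_j$, so its factor is at most $\exp(9\nu A_j^2v_j)\le C$. Again $gg'\ge0$ on that cell when $x\in O\cap O'$, so (S3) gives (20).

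The function $\langle\psi,T_1(z,t)\rangle$ is a polynomial in $t$. At $t=0$ it is entire in $z$, by dominated convergence and the exponential moments of the Poisson distribution.

**Step 5: The recursion.** For $z,t\in[0,1]$, the random pairs
$$\big(a_{j+1}w_{j+1}\mathbf 1_{O_1},\ g_t\big)\qquad\text{and}\qquad\big(-a_{j+1}w_{j+1}\mathbf 1_{O_0},\ g_t\big)$$
are admissible. By (16), (19) and the definitions of $\Theta$ and $M$,
$$p_dt\langle\psi,T_1\rangle\le\frac{\Theta}{a_{j+1}},\qquad p_dt\langle\psi,T_0\rangle\ge-\frac{\Theta}{a_{j+1}},\qquad p_dt\,|\langle\psi,T_1-T_0\rangle|\le M.$$
Together these give the two-sided bound
$$p_dt\,|\langle\psi,T_1(z,t)\rangle|\le\Theta/a_{j+1}+M,\qquad z,t\in[0,1].$$

By (20), we may apply (13) to $t\mapsto t\langle\psi,T_1(z,t)\rangle$. Its derivative at $t=0$ is $\langle\psi,T_1(z,0)\rangle$, so
$$|\langle\psi,T_1(z,0)\rangle|\le CK^2\big(\Theta/a_{j+1}+M+2^{-K}\big),\qquad z\in[0,1].$$
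Apply (13) again, now in $z$, and use (17):
$$|\langle\psi,I_j-I_{j+1}\rangle|\le CK^4\frac{\theta}{A_j}\big(\Theta/a_{j+1}+M+2^{-K}\big).$$
By (12) with $C_2$ large, the right side is at most $(\Theta/\rho+M+2^{-K})/(2K)$.

Sum over $k\le j<D\le K$, add (15), and take the supremum over all states. This gives
$$M\le C\theta\sqrt{\nu v_D}+\tfrac12\big(\Theta/\rho+M+2^{-K}\big).$$
Since $M$ is finite,
$$\rho M\le\Theta+\xi,\qquad\xi=\rho\big(2C\theta\sqrt{\nu v_D}+2^{-K}\big). \tag{21}$$

**Step 6: The prior.** The pair $g\equiv-\theta$, $O=B$ is a state of level zero, because $\theta\le A_0$ and $\nu\theta^2v\le1/K$. Its influence is $w_0(\mathcal L_\theta-\mathcal L_{-\theta})$.

Let $\pi_1$ be uniform on the two pairs $\pm(\rho w_0,\theta)$. Then $U_{\pi_1}$ is $\rho/2$ times this influence. By (21), every real unit vector $\psi$ satisfies
$$\langle\psi,-U_{\pi_1}\rangle\le\sup_{U\in\mathcal K}\langle\psi,U\rangle+\xi,$$
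and $\xi$ does not depend on $\psi$. By the separating hyperplane theorem, $-U_{\pi_1}$ lies within distance $\xi$ of the closure of $\mathcal K$. So some prior $\pi_2$ satisfies $\|U_{\pi_1}+U_{\pi_2}\|\le2\xi$. Take $\pi$ to be the equal mixture of $\pi_1$, $\pi_2$ and the point mass at $(0,0)$. ∎

We now complete the proof of Theorem 3.2. Put
$$\tilde n=n_P\log^a(m+1),\qquad\rho_0=r(\tilde n,m),\qquad\rho=\varepsilon\rho_0,$$
with $\varepsilon$ a small constant.

If $\rho_0=m^{-1/2}$, compare the constant pairs $(f,g)=(0,\theta)$ and $(\rho,\theta)$ on $[0,1]^d$. Their chi-square divergence is at most $e^{\varepsilon^2}-1$, which proves the bound.

Otherwise $m\rho_0^2>1$ and $\rho_0$ equals the minimum in (2). Thus
$$m^2\rho_0^{4+d/\beta}\le1,\qquad(m\rho_0^2)^\lambda\,\tilde n\rho_0^{2\gamma+d/\beta}\le1,\qquad m\tilde n\rho_0^{(1+\gamma)(2+d/\beta)}\le1. \tag{22}$$
Let $b=\beta+6$, $S=\nu\theta^2v$ and $K=\lceil C_1\log(m/\rho)\rceil$, with $C_1$ large. By (22),
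$$K\lesssim\log(1/\varepsilon)\log(m+1),\qquad\theta\lesssim\varepsilon^\gamma m^{-\frac{2\beta\gamma}{4\beta+d}},\qquad S\lesssim\frac{\varepsilon^{2\gamma}(m\rho_0^2)^{-\lambda}}{\log^a(m+1)}. \tag{23}$$

For a large constant $C_3$, the inequality in (12) at index $j$ follows from
$$2^{-j\beta}\ge C_3K^b\theta\qquad\text{and}\qquad2^{-j(\beta-d/4)}\ge C_3K^b\sqrt S.$$
Since $a\ge2b$, (23) shows that both hold at $j=0$ when $\varepsilon$ is small. Let $D\ge1$ be the first index at which one of them fails. The first fails at some index $O(\log(1/\rho))$, so $D\le K$ for large $C_1$. The second can fail only if $d<4\beta$. Hence
$$2^{-Dd}\lesssim(K^b\theta)^{d/\beta}+(K^{2b}S)^{2d/(4\beta-d)},$$
where the second term is present only when $d<4\beta$. With the same convention, Lemma 7.5 gives a prior with
$$m\|U_\pi\|^2\lesssim m\rho^2S(K^b\theta)^{d/\beta}+m\rho^2(K^{2b}S)^{1/\lambda}+m4^{-K}.$$
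By (22) and (23), these three terms are bounded by constant multiples of
$$\frac{\varepsilon^2K^{bd/\beta}}{\log^a(m+1)},\qquad\varepsilon^2\Big(\frac{\varepsilon^{2\gamma}K^{2b}}{\log^a(m+1)}\Big)^{1/\lambda},\qquad\varepsilon.$$
Since $a=b\max\{2,d/\beta\}$, each tends to zero with $\varepsilon$, uniformly in $n_P$ and $n_Q$. Also $m^2\rho^4v\lesssim\varepsilon^4$. For a small constant $\varepsilon$, Lemma 7.4 gives $\rho^*(\Pi)\ge c\rho_0$. ∎

### 7.3. Proof of Theorem 5.1

*Upper bound.* Repeat Section 7.1 with $\rho_0=\bar r(n',m')$. Case 1 is unchanged. In Case 2, (7) holds by the definition of $\bar r$, so (8) and the treatment of the vote are also unchanged.

It remains to choose $k$. By (5), the bound $|g|\le C_\gamma'|f|^\gamma$ and Jensen's inequality,
$$\mathrm{Bias}\lesssim2^{-k\beta}T^{\gamma/(1+\gamma)}\lesssim2^{-(k-i)\beta}T,$$
because $2^{-i\beta}\le\rho\le2T^{1/(1+\gamma)}$. Take $k-i$ to be a large constant. Then (9) holds with $v_k\asymp\rho^{d/\beta}$, and (7) gives $m'n'\kappa^2v_k\gtrsim\Lambda^2$. As before, this also ensures $k\le J$.

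*Lower bound.* Use the notation of Section 7.2 with $\rho=\varepsilon\,\bar r(n_P,m)$. If $\bar r(n_P,m)=m^{-1/2}$, compare the same constant pairs as before.

Otherwise, let $\pi$ be uniform on $(0,0)$ and $\pm(\rho w_0,\theta w_0^\gamma)$. These pairs satisfy $|g|=C_\gamma|f|^\gamma$, so the proof of Lemma 7.4 applies to $\bar\Pi$. The definition of $\bar r$ gives
$$S=\nu\theta^2v\lesssim\varepsilon^{2\gamma},\qquad m\rho^2S\lesssim\varepsilon^2,\qquad m^2\rho^4v\lesssim\varepsilon^4.$$
By (10), $\|U_\pi\|^2\le\rho^2\sinh S\lesssim\rho^2S$. The conditions of Lemma 7.4 therefore hold for small $\varepsilon$. ∎
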